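# When Does the Computational Order of Convergence Recover the Taylor Order? A Nilpotency Criterion for Finitely Smooth Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The order of an iterative method is usually read from an error equation and then checked with the computational order of convergence (COC). For systems, the leading term $H$ of the error equation may have real zeros, and the equation then bounds the error from above only. We decide when the degree $p\ge2$ of $H$ is the true order. The setting is $\mathbb R^m$, and the derivative of the remainder is only assumed to be $O(\|e\|^{p-1+\theta})$ for some $\theta>0$. If some compositional power of $H$ vanishes, every orbit near the solution has order greater than $p$. Otherwise, the COC converges to $p$ for all starting points within distance $\lambda$ of the solution, except for a fraction $O(\lambda^\kappa)$ with $\kappa>0$, and the errors are asymptotic to exact orbits of $H$. A weighted version covers irrational orders. As an application, the sixth-order Sharma–Parhi method has exact order five, from most starting points, on systems of class $C^{3,\theta}$ with at least two equations and generic Taylor coefficients.

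**Keywords:** three-step method; convergence order; computational order of convergence; finite smoothness

**MSC:** 65H10; 37C50; 32H50

## 1. Introduction

Let $F:\Omega\subset\mathbb R^m\to\mathbb R^m$ be differentiable, and let $x_*$ be a solution of

$$F(x)=0\tag{1}$$

at which $F'$ is invertible. Among the many accelerations of Newton's method, Behl, Argyros, Mallawi and Alharbi [1] studied the sixth-order schemes of Sharma and Parhi [2] and of Behl et al. [3]. With $S_n=F'(x_n)^{-1}F'(y_n)$, these are

$$\begin{aligned}y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=x_n-2\big(F'(x_n)+F'(y_n)\big)^{-1}F(x_n),\\ x_{n+1}&=z_n-\big(\tfrac72I-4S_n+\tfrac32S_n^2\big)F'(x_n)^{-1}F(z_n),\end{aligned}\tag{2}$$

and

$$\begin{aligned}y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\ z_n&=x_n-\big(\tfrac58I+\tfrac38S_n^{-2}\big)F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=z_n-2a_n^{-1}\big(F'(x_n)+\alpha F'(y_n)\big)F'(x_n)^{-1}F(z_n).\end{aligned}\tag{3}$$

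Here $\alpha\ne-1$ and $a_n=-(1+3\alpha)F'(x_n)+(5\alpha+3)F'(y_n)$. The first coefficient is printed as $-3(1+\alpha)$ in [1], but the estimate of $a_n^{-1}$ there uses the present one.

The analysis in [1] avoids high derivatives and gives no order. The order is instead recovered from the quantity [4]

$$\mathrm{COC}_n=\frac{\ln(\|x_{n+1}-x_*\|/\|x_n-x_*\|)}{\ln(\|x_n-x_*\|/\|x_{n-1}-x_*\|)},$$

or from its variant ACOC, in which the errors are replaced by the steps. If either converges to $p>1$, then the R-order $\lim(-\ln\|x_n-x_*\|)^{1/n}$ equals $p$; see [5].

**Motivation.** It is not clear that this procedure works for systems. Taylor expansion gives an error equation

$$e_{n+1}=H(e_n)+\text{higher-order terms},\qquad e_n=x_n-x_*,\tag{4}$$

where $H$ is a homogeneous polynomial map of degree $p$. If $H(e)\ne0$ for all real $e\ne0$, then $\|e_{n+1}\|$ is comparable to $\|e_n\|^p$ and the COC tends to $p$. This is the classical argument [6, Section 10.1], and it suffices for one equation.

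For method (2), however, the term of degree five has a real zero line on *every* system with an odd number of equations (Remark 2). The direction of $e_n$ may return close to such lines infinitely often, and there the remainder can dominate. Example 3 shows that even a remainder smaller than every power of $\|e_n\|$ can change the order of all orbits. The values reported in [1] for method (2) range from $5.10$ to $6.22$.

For analytic iterations, the difficulty can be handled with the Green functions of Hubbard and Papadopol [7] and Sibony [8]. Favre and Jonsson [9] determined the typical rate for all dominant superattracting holomorphic germs in dimension two. These arguments rest on plurisubharmonicity, which is unavailable under finite smoothness. Conjugacy to the leading term fails in general even for holomorphic maps. It is known on subsets under hyperbolicity assumptions [7], and for nondegenerate leading terms under further conditions [10].

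**Novelty.** Call $H$ *nilpotent* if its $m$-fold composition $H^m$ vanishes identically. Suppose that the remainder in (4) has derivative $O(\|e\|^{p-1+\theta})$ for some $\theta>0$. Theorem 3 gives the following alternative.

- If $H$ is nilpotent, the COC converges to $p$ for no starting point near $x_*$.
- If $H$ is not nilpotent, the COC and ACOC converge to $p$ on a set of starting points of density one at $x_*$. Moreover, the error sequence is asymptotic to an exact orbit of $H$.

Nothing is assumed about the zeros, rank, hyperbolicity or algebraic stability of $H$. To our knowledge, the statement about orbits is new in this generality even for analytic iterations.

The main tool is a maximal inequality for the derivatives of the iterates of a polynomial map. Its proof singles out the set where the Jacobians vanish at the fastest possible rate. That idea comes from the equidistribution theory of holomorphic endomorphisms [11,12].

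Section 2 treats polynomial maps. Section 3 contains the criterion and its application to methods (2) and (3). Examples are given in Section 4 and conclusions in Section 5.

## 2. Analysis of the Polynomial Model

Norms are Euclidean or induced by the Euclidean norm. Let $U$ be the closed unit ball of $\mathbb R^m$, with normalized Lebesgue measure $\mu$. Let $\mathbb U(R)$ be the closed ball of radius $R$ about $0$ in $\mathbb C^m$. Powers of maps denote iterates. The positive constants $C$ and $\kappa$ may change from line to line.

Let $G$ be a real polynomial self-map of $\mathbb R^m$. Suppose:

- **(P1)** $G(0)=0$, $G'(0)=0$, and $\|G'\|,\|G''\|\le\frac12$ on $\mathbb U(4)$.
- **(P2)** There is $P\ge2$ such that $\deg G^n\le CP^n$ for all $n$.
- **(P3)** There is $r\ge1$ such that the maximal rank of $(G^n)'$ is $r$ for all $n\ge1$.

By induction, $\|(G^n)'\|\le2^{-n}$ and $\|(G^n)''\|\le\frac12$ on $\mathbb U(4)$. Set

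$$J_n=\Lambda^r(G^n)',\qquad A_n=-\ln\|J_n\|,$$

so that $J_n$ is the matrix of $r\times r$ minors. Let $\sigma_r$ denote the $r$-th singular value. On $\mathbb U(4)$, the map $J_n$ is $m$-Lipschitz and

$$\|J_n\|\le\sigma_r((G^n)')\le2^{-n}.$$

For $n\ge1$, the matrix $J_n$ has rank at most one, so $\|J_n\|^2$ is a polynomial on $\mathbb R^m$. The chain rule shows that $A_n$ is non-decreasing in $n$.

**Lemma 1.** *For $x\in U$, $n\ge0$ and $N\ge1$,*

$$A_N(G^nx)\le A_{n+N}(x)\le A_N(G^nx)+A_{n+1}(x),\qquad \|G^nx\|\ge\|J_{n+1}(x)\|.$$

**Proof.** Put $y=G^nx$. The first inequality follows from $J_{n+N}(x)=J_N(y)J_n(x)$.

For the second, write $J_1(y)=u\otimes\ell$, where $\ell$ is a unit covector and $\|u\|\le1$. With $T=J_{N-1}(Gy)$, we have

$$\|J_{n+N}(x)\|=\|Tu\|\,\|\ell J_n(x)\|,\qquad \|J_N(y)\|=\|Tu\|,\qquad \|J_{n+1}(x)\|\le\|\ell J_n(x)\|.$$

Finally, $\|J_{n+1}(x)\|\le\|G'(y)\|\le\|y\|$. □

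The next lemma replaces an error made at step $n$ by a change of the starting point.

**Lemma 2.** *Let $0<\eta\le1$ and $0<b\le\eta^2/16$. For real $x,v$ with $\|x\|\le2$, $\|J_{n+1}(x)\|\ge\eta$ and $\|v\|\le b$, there is $g_n(x,v)\in\mathbb R^m$ such that*

$$G(G^nx+v)=G^{n+1}(x+g_n(x,v)),\qquad\|g_n(x,v)\|\le\|v\|/\eta.$$

*For any two such pairs,*

$$\|g_n(x,v)-g_n(\tilde x,\tilde v)\|\le16b\eta^{-2}\|x-\tilde x\|+3\eta^{-1}\|v-\tilde v\|.$$

**Proof.** Put $\Theta(\xi,u)=G(G^n\xi+u)$ for $\|\xi\|\le3$ and $\|u\|\le1$. The partial derivatives $\Theta_\xi$ and $\Theta_u$ have norm at most $\frac12$. They are 1-Lipschitz for the sum of the two distances.

Consider the set where $\sigma_r(\Theta_\xi)\ge\eta/2$. The range of $\Theta_\xi$ lies in that of $\Theta_u$, which has dimension at most $r$. Hence the two ranges agree on this set. With the Moore–Penrose inverse, $V=\Theta_\xi^+\Theta_u$ therefore satisfies $\Theta_\xi V=\Theta_u$ and $\|V\|\le1/\eta$. Matrices of equal rank satisfy [13]

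$$\|X^+-Y^+\|\le3\|X^+\|\,\|Y^+\|\,\|X-Y\|,$$

so $V$ is $8\eta^{-2}$-Lipschitz on this set.

Solve $\xi'(t)=V(\xi(t),(1-t)v)\,v$ with $\xi(0)=x$. The speed is at most $\|v\|/\eta\le\eta/16$, so the solution stays in the set for $0\le t\le1$. The value $\Theta(\xi(t),(1-t)v)$ is constant. Thus $g_n(x,v)=\xi(1)-x$ has the first two properties.

For two solutions, let $d=\max_t\|(\xi(t)-x)-(\tilde\xi(t)-\tilde x)\|$. Then

$$d\le8b\eta^{-2}\big(d+\|x-\tilde x\|+\|v-\tilde v\|\big)+\eta^{-1}\|v-\tilde v\|.$$

Since $8b\eta^{-2}\le\frac12$, the last assertion follows. □

**Lemma 3.** *There are $C,\kappa>0$ such that $\int_U\exp(\kappa P^{-n}A_n)\,d\mu\le C$ for all $n\ge1$.*

**Proof.** We use the Remez inequality of Brudnyi and Ganzburg [14]. For a real polynomial $f$ of degree at most $d$ and a set $E\subset U$ of positive measure, it states that

$$\sup_U|f|\le(4m/\mu(E))^d\sup_E|f|.\tag{5}$$

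The polynomial $f_n=\|J_2\circ G^n\|^2$ has degree at most $CP^n$. It is nonzero by Lemma 1 and (P3). Choose $a$ with $\|a\|\le\frac12$ and $J_2(a)\ne0$. By Lemma 2, there is a ball $E\subset U$ about $G(a)$ with $G(E)\subset G^2(U)$. Hence, for $n\ge1$,

$$\sup_Uf_{n+1}\ge\sup_Ef_n\ge e^{-CP^n}\sup_Uf_n.$$

It follows that $\sup_Uf_n\ge e^{-CP^n}$. A second application of (5) gives

$$\mu\{x:A_2(G^nx)>tP^n\}\le Ce^{-\kappa t},$$

uniformly in $n$. So the functions $P^{-n}A_2\circ G^n$ have a uniformly bounded exponential moment.

By Lemma 1, $A_n\le\sum_{j<n}A_2\circ G^j$. Since $\sum_{j<n}P^{j-n}\le1$, convexity of the exponential finishes the proof. □

**Lemma 4.** *Let $f$ be a real polynomial of degree at most $d\ge1$, and let $K>0$. For all $x\in U$ outside a set of measure at most $C(m)d^{m+2}/K$, we have $|f(x+h)|\le4|f(x)|$ whenever $\|h\|\le1/(mK)$.*

**Proof.** Fix an index $i$ and a multi-index $\beta$ with $|\beta|<d$. On a line parallel to the $i$-th axis, $\partial^\beta f$ either vanishes identically or has at most $d$ complex roots. The inequality $|\partial_i\partial^\beta f|>K|\partial^\beta f|$ can hold only in the second case, and only within distance $d/K$ of a root. By Fubini's theorem, it holds on a set of measure at most $Cd^2/K$.

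There are at most $md^m$ pairs $(i,\beta)$. Outside all the corresponding sets, $|\partial^\beta f(x)|\le K^{|\beta|}|f(x)|$ for every $\beta$. Taylor's formula gives the claim. □

Lemma 3 controls each $n$ separately, but the resulting bounds cannot be summed over $n$. The next theorem controls all $n$ at once.

**Theorem 1.** *Under (P1)–(P3), there are $C,\kappa>0$ such that, for all $t>0$,*

$$\mu\{x\in U:A_n(x)>tP^n\text{ for some }n\ge1\}\le Ce^{-\kappa t}.$$

**Proof.** We may assume that $t$ is large. Set

$$a_*(x)=\liminf_nP^{-n}A_n(x),\qquad \varphi_N=J_N\circ G,\qquad D_n=A_{n+2}(x)+t,\qquad K_n=e^tP^{(m+3)n}.$$

Since $D_n\ge t+n\ln2$, there is $C_1$, depending only on $m$ and $P$, such that

$$e^{-C_1D_n}\le\min\{e^{-2D_n}/16,\ e^{-D_n}/(mK_n)\}.\tag{6}$$

Put $\kappa_0=1/(2PC_1)$, and define

$$\Sigma=\{z\in\mathbb C^m:\partial^\beta\varphi_N(z)=0\text{ whenever }N\ge4\text{ and }|\beta|<\kappa_0P^N\}.$$

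By Hilbert's basis theorem, there is $N_1\ge4$ such that $\Sigma$ is the zero set of

$$\Delta(z)=\max\{\|\partial^\beta\varphi_N(z)\|:4\le N\le N_1,\ |\beta|<\kappa_0P^N\}.$$

The Łojasiewicz inequality [15, Corollary 2.6.7] gives $l\ge1$ such that

$$\min\{1,\operatorname{dist}(z,\Sigma)\}^l\le C\Delta(z)\qquad\text{on }\mathbb U(1).\tag{7}$$

We now remove from $U$ a set of measure at most $Ce^{-\kappa t}$. By Lemma 3 and Fatou's lemma, we may assume that all $A_n(x)$ are finite, that $A_2(x)\le t$, and that $a_*(x)\le t$. We may also assume that the conclusion of Lemma 4 holds at $x$ for $f=\|J_N\circ G^{n+1}\|^2$ and $K=K_n$, for all $n\ge0$ and $4\le N\le N_1$. The latter removes a set of measure at most $C\sum_ne^{-t}P^{-n}$. It suffices to prove that $D_n\le CtP^n$ for all remaining $x$ and all $n$.

Fix $n$ and put $y=G^nx$. Lemma 2 with $\eta=e^{-D_n}$, together with (6), gives

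$$\|\varphi_N(y+v)\|\le2\|\varphi_N(y)\|\qquad\text{for real }\|v\|\le e^{-C_1D_n},\quad4\le N\le N_1.$$

These finitely many $\varphi_N$ have bounded degree. By the equivalence of norms on polynomials,

$$e^{-C_1|\beta|D_n}\|\partial^\beta\varphi_N(y)\|\le C\|\varphi_N(y)\|\qquad\text{for all }\beta.$$

Lemma 1, applied at step $n+1$, gives $D_{n+N-1}\le D_n-\ln\|\varphi_N(y)\|$. Since $D_n\ge t\ge\ln C$, we obtain

$$D_{n+N-1}\le(2+C_1|\beta|)D_n-\ln\|\partial^\beta\varphi_N(y)\|\qquad(4\le N\le N_1).\tag{8}$$

Take $N=4$ and $\beta$ such that $\partial^\beta\varphi_4$ is a nonzero constant. Then (8) shows that

$$D_{n+1}\le CD_n.\tag{9}$$

*Case 1:* $\Delta(y)\ge e^{-D_n}$. Apply (8) to a pair $(N,\beta)$ attaining the maximum in $\Delta(y)$. Since $P^{N-1}\ge8$,

$$D_{n+N-1}\le\big(3+\tfrac12P^{N-1}\big)D_n\le P^{N-1}D_n.$$

*Case 2:* $\Delta(y)<e^{-D_n}$. By (7), and since $t$ is large, there is $z\in\Sigma$ with $\|y-z\|\le e^{-D_n/(2l)}$. For *every* $N\ge4$, the map $\varphi_N$ is bounded by one on the complex unit ball about $z$, and it vanishes at $z$ to order at least $\kappa_0P^N$. Lemma 1 and the Schwarz lemma give

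$$A_{n+1+N}(x)\ge-\ln\|\varphi_N(y)\|\ge\kappa_0P^ND_n/(2l).$$

Letting $N\to\infty$ yields $P^{-n}D_n\le Ca_*(x)\le Ct$. By (9), also $P^{-n-1}D_{n+1}\le Ct$.

Start at $n=0$, where $D_0\le2t$. Pass from $n$ to $n+N-1$ in Case 1, and to $n+1$ in Case 2. In the first case $P^{-n}D_n$ does not increase. In the second case its new value is at most $Ct$. It therefore stays below $Ct$ along a sequence of indices with gaps at most $N_1$. Since $D_n$ is non-decreasing, the bound extends to all $n$. □

**Theorem 2.** *Suppose (P1)–(P3), and fix $0<\gamma\le1/(8P)$. There are $C,\kappa>0$ such that the following holds for all small $\varepsilon>0$. Let $R_n:U\to\mathbb R^m$ have supremum norm and Lipschitz constant at most $\varepsilon^{P^n}$. Define*

$$\xi_0=x\in U,\qquad\xi_{n+1}=G(\xi_n)+R_n(\xi_n).$$

*Then there is a bi-Lipschitz map $\Psi:\mathbb R^m\to\mathbb R^m$ such that, for $x$ outside a set of measure at most $C\varepsilon^\kappa$ and all $n\ge0$,*

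$$\|\xi_n-G^n(\Psi x)\|\le\varepsilon^{P^{n-1}/4},\qquad\|G^n(\Psi x)\|\ge\varepsilon^{\gamma P^n}.$$

**Proof.** The points $\xi_n$ stay in $U$ and are 1-Lipschitz functions of $x$. For $n\ge1$, put $\eta_n=\varepsilon^{P^{n-1}/4}$ and $v_n(x)=R_{n-1}(\xi_{n-1})$. The supremum norm and the Lipschitz constant of $v_n$ are at most $\eta_n^4$.

We construct maps $\Psi_n$, starting from $\Psi_1=\mathrm{id}$, such that $\Psi_n-\mathrm{id}$ is bounded by $\frac12$ and is $\frac12$-Lipschitz. Given $\Psi_n$, let

$$X_n=\{x\in U:\|J_{n+1}(\Psi_nx)\|\ge\eta_n\},\qquad h_n(x)=g_n(\Psi_nx,v_n(x))\quad(x\in X_n).$$

By Lemma 2 with $\eta=\eta_n$ and $b=\eta_n^4$, the map $h_n$ is bounded by $\eta_n^3$ and is $35\eta_n^2$-Lipschitz. Extend it to $\mathbb R^m$ with the same bounds, using Kirszbraun's theorem [16, 2.10.43] followed by projection onto a ball. Put $\Psi_{n+1}=\Psi_n+h_n$.

For small $\varepsilon$, the induction continues and $\Psi=\lim\Psi_n$ exists. The map $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz, and $\|\Psi-\Psi_n\|\le2\eta_n^3$.

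Let $Y$ be the set of $y\in U$ such that $\|J_{n+1}(y)\|\ge\varepsilon^{\gamma P^n}$ for all $n\ge0$. Theorem 1 gives $\mu(U\setminus Y)\le C\varepsilon^\kappa$. The map $\Psi$ moves points by at most $2\eta_1^3$, and its inverse is 2-Lipschitz. Hence $\Psi x\in Y$ for all $x\in U$ outside a set of measure at most $C\varepsilon^\kappa$.

For such $x$ and all $n\ge1$,

$$\|J_{n+1}(\Psi_nx)\|\ge\eta_n^{1/2}-2m\eta_n^3\ge\eta_n,$$

so $x\in X_n$. We claim that $\xi_n=G^n(\Psi_nx)+v_n(x)$. This is clear for $n=1$. If it holds for $n$, then Lemma 2 gives $G(\xi_n)=G^{n+1}(\Psi_{n+1}x)$, which proves it for $n+1$. Therefore

$$\|\xi_n-G^n(\Psi x)\|\le\eta_n^4+2\eta_n^3\le\eta_n.$$

For $n=0$, use $\|x-\Psi x\|\le2\eta_1^3$. The lower bound follows from $\Psi x\in Y$ and Lemma 1. □

## 3. Local Analysis

Consider an iteration $x_{n+1}=\Phi(x_n)$, translated so that $x_*=0$. Choose weights $w_1,\dots,w_m$ with minimum $1$ and maximum $W$, and put

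$$\delta_\lambda x=(\lambda^{w_i}x_i)_{i=1}^m,\qquad|x|_w=\max_i|x_i|^{1/w_i}.$$

Then $|\cdot|_w$ satisfies the triangle inequality, and $|\delta_\lambda x|_w=\lambda|x|_w$. Moreover,

$$\|x\|/\sqrt m\le|x|_w\le\|x\|^{1/W}\qquad(x\in U).\tag{10}$$

Suppose:

- **(H1)** $H$ is a real polynomial map, $p>1$ is real, and $H\circ\delta_\lambda=\delta_{\lambda^p}\circ H$ for all $\lambda>0$.
- **(H2)** There is $\theta>0$ such that, for all small $\lambda>0$, the map $\delta_{\lambda^p}^{-1}\circ\Phi\circ\delta_\lambda-H$ has supremum norm and Lipschitz constant at most $C\lambda^\theta$ on $U$.

The principal case is that of unit weights. Then $H$ is homogeneous of degree $p$, and $\delta_\lambda U$ is the ball of radius $\lambda$. Condition (H2) holds if $\Phi$ is $C^1$, $\Phi(0)=0$ and $\Phi'(x)-H'(x)=O(\|x\|^{p-1+\theta})$. In this case, any norm may replace $|\cdot|_w$ below.

**Theorem 3.** *Suppose (H1) and (H2).*

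*(a) If $H^m\not\equiv0$, there are $C,\kappa>0$ with the following property. For each small $\lambda$ and all $x_0\in\delta_\lambda U$ outside a subset of relative measure at most $C\lambda^\kappa$, the limit*

$$\lim_{n\to\infty}p^{-n}\ln|x_n|_w\tag{11}$$

*exists and is finite and negative. Consequently, the R-order is exactly $p$, and the COC and ACOC computed with $|\cdot|_w$ converge to $p$. Moreover, there is a point $\hat x_0$, depending on $x_0$ in a bi-Lipschitz way, such that*

$$|x_n-H^n(\hat x_0)|_w\le\lambda^{\kappa p^n}|x_n|_w\qquad(n\ge0).\tag{12}$$

*(b) If $H^m\equiv0$, then every orbit starting near $0$ satisfies*

$$\liminf_{n\to\infty}(-\ln\|x_n\|)^{1/n}\ge(p^m+\theta/W)^{1/m}>p.$$

**Proof.** Fix $\tau\in(0,1)$ so small that $H_0=\delta_\tau^{-1}H\delta_\tau=\delta_{\tau^{p-1}}H$ satisfies $\|H_0'\|,\|H_0''\|\le\frac12$ on $\mathbb U(4)$. Write

$$\lambda=\tau\nu,\qquad x_n=\delta_{\tau\nu^{p^n}}\xi_n.$$

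By (H2),

$$\xi_{n+1}=H_0(\xi_n)+\rho_n(\xi_n),\tag{13}$$

where $\rho_n$ has supremum norm and Lipschitz constant at most $C\nu^{\theta p^n}$ on $U$. The same rescaling turns orbits of $H$ into orbits of $H_0$. Every $x$ lies in $\delta_\lambda U$ for $\lambda=\sqrt m\,|x|_w$. Therefore, near $0$,

$$|\Phi(x)|_w\le C_0|x|_w^p.\tag{14}$$

If $H^m\equiv0$, then (13) gives $\|\xi_m\|\le C\nu^\theta$. By (10), $|\Phi^m(x)|_w\le C|x|_w^{p^m+\theta/W}$. This proves (b).

Now suppose that $H^m\not\equiv0$. The Zariski closures of the sets $H_0^n(\mathbb C^m)$ are irreducible and decreasing. Once two consecutive closures agree, all later ones agree. Hence they are constant for $n\ge m$, of some dimension $r\ge1$. This dimension is the maximal rank of $(H_0^n)'$.

Choose $s\ge m$ with $P=p^s>\max\{2,W\}$, and put $G=H_0^s$. A monomial $x^\beta$ in the $i$-th component of $G^k$ satisfies $\sum_j\beta_jw_j=P^kw_i$. Thus $\deg G^k\le WP^k$, and $G$ has no linear terms. So (P1)–(P3) hold.

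Group (13) into blocks of $s$ steps. The $k$-th block has the form $G+R_k$. Since $H_0$ is a polynomial, $R_k$ has supremum norm and Lipschitz constant at most $C\nu^{\theta P^k}\le\varepsilon^{P^k}$, where $\varepsilon=\nu^{\theta/2}$.

Put $\chi=1/(8P^2)$, and apply Theorem 2 with $\gamma=\chi/(2WP)$. Let $\xi_0$ lie outside its exceptional set, and write $\hat\xi_n=H_0^n(\Psi\xi_0)$. For $sk\le n<s(k+1)$, the contractivity of $H_0$ gives

$$\|\xi_n-\hat\xi_n\|\le\varepsilon^{P^{k-1}/4}+C\nu^{\theta P^k}\le\varepsilon^{\chi p^n},\qquad\|\hat\xi_n\|\ge\|\hat\xi_{s(k+1)}\|\ge\varepsilon^{\chi p^n/(2W)}.$$

By (10),

$$|\xi_n-\hat\xi_n|_w\le\sqrt m\,\varepsilon^{\chi p^n/(2W)}|\hat\xi_n|_w.$$

This proves (12) with $\hat x_0=\delta_\lambda\Psi\xi_0$. It also shows that $p^{-n}\ln|x_n|_w$ is bounded below.

By (14), the sequence $p^{-n}\big(\ln|x_n|_w+(p-1)^{-1}\ln C_0\big)$ is non-increasing. Its first term is negative for small $\lambda$. Hence the limit (11) exists and is finite and negative. The assertions on the R-order and the COC follow. The assertion on the ACOC follows because $|x_{n+1}-x_n|_w/|x_n|_w\to1$. □

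**Remark 1.** Suppose that the weights are one and $\Phi$ is analytic. Then the monotone sequence in the proof extends to plurisubharmonic functions on a complex ball, as in [7,8]. In case (a), its limit is finite outside a pluripolar set. So the COC converges to $p$ for almost every real starting point near $0$.

We now apply the criterion to the two methods.

**Theorem 4.** *Let $F'(x_*)$ be invertible and $0<\theta\le1$.*

*(a) If $F\in C^{3,\theta}$ near $x_*$, then method (2) satisfies (H1) and (H2) with unit weights and $p=5$. For $m\ge2$, its leading term is not nilpotent unless the Taylor coefficients of $F'(x_*)^{-1}F$ of degrees two and three lie in a proper algebraic subset.*

*(b) If $F\in C^{4,\theta}$ near $x_*$, the corresponding statements hold for method (3) with $p=6$ and the coefficients of degrees two to four, for every $m\ge1$ and $\alpha\ne-1$.*

*Outside these algebraic subsets, the COC therefore converges to five and six, respectively, on a set of starting points of density one at $x_*$.*

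**Proof.** By affine invariance, we may assume that $x_*=0$ and $F'(0)=I$. For $s\ge1$, write $\mathcal O(s)$ for a $C^1$ map of size $O(\|x\|^s)$ whose derivative is $O(\|x\|^{s-1})$. Exponents add under products and multiply under composition. We have

$$F(x)=x+Lx+Qx+\mathcal O(3+\theta),\qquad F'(x)=I+2L+3Q+\mathcal O(2+\theta).$$

Here $L=T_2(x,\cdot)$ and $Q=T_3(x,x,\cdot)$, where $T_2$ and $T_3$ are the symmetric Taylor coefficients. Put $M=T_2(Lx,\cdot)$. By symmetry, $Mx=L^2x$.

(a) The first substep gives $y=Lx+\mathcal O(3)$ and $F'(y)=I+2M+\mathcal O(3)$. The second gives

$$z=Z+\mathcal O(3+\theta),\qquad Z=Mx+\tfrac12Qx.$$

Write $F'(x)^{-1}F'(y)=I+E$, where $E=-2L+\mathcal O(2)$. The weight in the third substep is

$$I-E+\tfrac32E^2=(I+E)^{-1}+2L^2+\mathcal O(3).$$

Its product with $F'(x)^{-1}$ is $I-2M+2L^2+\mathcal O(3)$. Since $F(z)=z+\mathcal O(6)$, we obtain

$$\Phi(x)=H(x)+\mathcal O(5+\theta),\qquad H(x)=2(M-L^2)Z.\tag{15}$$

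The identity $H^m\equiv0$ is a system of polynomial equations in $T_2$ and $T_3$. For

$$F=(x_1+x_2^2,\ x_2+x_1^2+x_1^3,\ x_3,\dots,x_m),$$

formula (15) shows that $H$ fixes the first coordinate vector. So these equations are not all trivial.

(b) Here $F'(y)=I+\frac23L+\frac43M+\frac13Q+\mathcal O(3)$. The weight in the second substep is $I+L-M+2Q+\mathcal O(3)$, and

$$F'(x)^{-1}F(x)=x-Lx+2L^2x-2Qx+\mathcal O(4).$$

Their product is $x+\mathcal O(4)$. Expanding one degree further gives $z=Z_4(x)+\mathcal O(4+\theta)$, with $Z_4$ homogeneous of degree four.

The weight in the third substep is $I+2L+\mathcal O(2)$. Hence its product with $F'(x)^{-1}$ is $I+N_2(x)+\mathcal O(3)$, with $N_2$ quadratic. Thus

$$\Phi=-N_2Z_4+\mathcal O(6+\theta).$$

For $F_i=x_i+x_i^3+x_i^4$, we find $Z_4=(x_i^4/9)_i$ and $N_2=\operatorname{diag}(x_i^2)$, for every $\alpha\ne-1$. The leading term $(-x_i^6/9)_i$ is not nilpotent, and we conclude as before. □

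**Remark 2.** If $m$ is odd, the hairy ball theorem gives a real $x\ne0$ with $Z(x)\in\mathbb Rx$. Since $(M-L^2)x=0$, formula (15) gives $H(x)=0$. Thus the classical argument can never establish order five for method (2) in odd dimension.

## 4. Examples

The first two examples concern method (2). The others show the limits of Theorem 3.

**Example 1.** Consider the system in [1, Example 5]:

$$F_j(x)=x_j^2x_{j+1}-1,\qquad j\in\mathbb Z/100\mathbb Z,\qquad x_*=(1,\dots,1).$$

For a hundredth root of unity $s$, put $u_s=(s^j)_j$. The normalized Taylor coefficients satisfy

$$T_2(u_s,u_t)=\frac{1+s+t}{2+st}\,u_{st},\qquad T_3(u_s,u_s,u_s)=\frac{s}{2+s^3}\,u_{s^3}.$$

At $x=u_i$, where $i^2=-1$, we obtain

$$Z=\frac{-11+2i}{10}\,u_{-i},\qquad(M-L^2)u_{-i}=\frac{4-12i}{15}\,u_i,\qquad H(u_i)=\frac{-4+28i}{15}\,u_i.$$

Thus $H$ is not nilpotent on $\mathbb C^{100}$, and hence not on $\mathbb R^{100}$. By Theorem 3 and Remark 1, the COC converges to **five** for almost every starting point near $x_*$. The value $6.2193$ in [1] was computed from $(1.1,\dots,1.1)$. That point lies on the invariant diagonal, where the method reduces to its scalar form.

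**Example 2.** For $F=(x_1+x_2^3,\ x_2+x_1^4)$, method (2) gives $z=(\frac12x_2^3,\ x_1^4)+\mathcal O(6)$. The matrix multiplying $F(z)$ is $(1+6x_1^3x_2^2)I+\mathcal O(7)$. Hence

$$\Phi(x)=(-3x_1^3x_2^5,\ -6x_1^7x_2^2)+\mathcal O(10).$$

The term of degree eight is nilpotent. However, the two displayed monomials satisfy (H1) with

$$p=\frac{5+\sqrt{141}}2=8.437\ldots,\qquad w=\Big(1,\frac{p-3}5\Big).$$

Condition (H2) holds because $pw_2<10$. The R-order is therefore this irrational number for most starting points in $\delta_\lambda U$.

**Example 3.** A bound on the size of the remainder alone is not enough. On $\mathbb R^2=\mathbb C$, let

$$H(z)=(\operatorname{Re}z)^2e^{i\pi\phi}z,$$

where $\phi$ is the golden ratio. This cubic map is not nilpotent. Any $k$ consecutive multiples of $\pi\phi$ are $O(1/k)$-dense modulo $\pi$.

Let $g(z)$ be obtained by rotating $z$ onto a nearest line of angle $\pi/2-j\pi\phi$, where $0\le j\le e^{1/|z|}$. The discontinuous map $\Phi=H\circ g$ satisfies $\Phi(z)-H(z)=O(e^{-1/|z|})$. After its first application, $g$ fixes every point of the orbit, and $j$ decreases by one at each step. So every orbit near $0$ reaches the imaginary axis and then terminates at $0$.

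**Example 4.** The bound $C\lambda^\theta$ in (H2) cannot be replaced by $o(1)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. With $H$ as in Example 3, set

$$\Phi(z)=\psi\Big(\frac{\operatorname{Re}z}{|z|\,\omega(|z|)}\Big)H(z),\qquad\omega(t)=\frac1{\ln\ln\ln(1/t)}.$$

Then $\Phi'-H'=o(|z|^2)$. Fix $K>1$, and suppose that $|z_n|\ge e^{-K^n}$ for some large $n$. Then $\omega(|z_j|)\ge1/\ln(n\ln K)$ for all $j<n$. One of these $n$ points is within angle $O(1/n)$ of the imaginary axis, so $z_n=0$, a contradiction. Thus every orbit near $0$ has infinite order.

**Example 5.** The exceptional set can have positive measure. Let $H(x)=(0,x_2^2)$ and $\Phi(x)=\psi(x_2/x_1^2)H(x)$, with $\Phi=H$ when $x_1=0$. Then (H2) holds with $\theta=1$. The cusp $|x_2|\le x_1^2$ is mapped to $0$, and it occupies a fraction of $\lambda U$ comparable to $\lambda$.

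**Example 6.** Finite dimension is needed. On $\ell^\infty$, put $H(x)_0=0$ and $H(x)_j=e^{-j!}x_{j-1}^2$ for $j\ge1$. No iterate of this quadratic map vanishes identically. Yet $\|H^n(x)\|\le e^{-n!}$ on the unit ball, so every orbit there has infinite order.

## 5. Conclusions

In finite dimension, and under the remainder condition (H2), one algebraic test decides whether the COC recovers the order in the error equation: the leading term must not be nilpotent. If the test is passed, most error sequences are asymptotic to orbits of that term. For methods (2) and (3), Hölder continuous derivatives of order three and four suffice, and the typical orders on generic systems of at least two equations are five and six.

When the leading term is nilpotent, Theorem 3 shows that the order is larger. It identifies that order only if other weights give a non-nilpotent leading term, as in Example 2. We leave open whether such weights can always be found after adding finitely many auxiliary variables.
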